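\documentclass[pra,notitlepage,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CM}{\mathbf{C}_{\mathrm{MIO}}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{Coherence-Distinguishability Duality from One Operator Inequality:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wave-particle duality has a resource-theoretic counterpart, due to Liu, Zhu, Yin, and Wang. If a maximally incoherent operation perfectly discriminates $k$ equiprobable orthogonal pure states in dimension $d$, then at most $\log_2(d/k)$ bits of coherence survive, as measured through the average robustness. In this paper, we prove this relation in a few lines from the definitions. Every state lies below the identity, so every post-measurement state lies below a diagonal block of the image of the identity, and the traces of these blocks add up to $d$. The same lines prove the min-entropy form of the relation for arbitrary priors, and they apply to mutually orthogonal mixed states. As by-products, we determine which uniform ensembles of orthogonal pure states attain the bound, and we give a version with discrimination error that is tight for equiprobable orthogonal maximally coherent states.
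\end{abstract}

\maketitle

\section{Introduction}

According to Bohr's principle of complementarity~\cite{Bohr}, an experiment that reveals one aspect of a quantum system can conceal another. In a two-path interferometer, for example, the path distinguishability $D$ and the fringe visibility $V$ obey~\cite{Jaeger,Englert}
\begin{equation}
D^2+V^2\le 1 .
\end{equation}
The resource theory of coherence~\cite{Aberg,Baumgratz} supplied substitutes for visibility, and with them duality relations for any number of paths~\cite{Bera,Bagan}.

Liu, Zhu, Yin, and Wang~\cite{Liu} found such a relation that involves no interferometer. They ask how much coherence can remain after a channel that creates none has identified one of several orthogonal pure states. For uniform priors, their main theorem bounds the remaining coherence plus the entropy of the ensemble by the logarithm of the dimension. For general priors they obtain the same bound with the min-entropy. Their proof extends the ensemble to a basis and keeps track of the channel's action on each added vector. Since those vectors do not appear in the statement, one may ask whether they are needed.

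In this work, we show that they are not. The operator inequality $\rho\le I$ replaces the whole construction, and the proof (Appendix~\ref{app:main}) uses no lemma beyond the definition of robustness. It covers both forms of the theorem at once, and orthogonal mixed states as well.

The method is a dimension count of a familiar kind. Bounding a state by the identity is the standard way to prove Nayak's bound, which says that one of $k$ equiprobable messages stored in dimension $d$ is recovered with probability at most $d/k$~\cite{Nayak,Buhrman}. Closest in spirit, Hayashi \textit{et al.}~\cite{Hayashi} bound the number of locally distinguishable states by comparing their robustness of entanglement with the traces of the measurement operators. Passing an incoherent state through the branches of an instrument is also how Napoli \textit{et al.}~\cite{Napoli} prove that the robustness of coherence is monotone. Our contribution is to apply this count to the output of the discrimination channel.

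\section{State discrimination via incoherent operations}

We first fix the setting, which is that of Ref.~\cite{Liu}. Each system has a reference basis, and composite systems carry the product basis. The map $\Delta$ deletes the off-diagonal entries of a matrix. A state is \emph{incoherent} if it is diagonal, and a channel is a \emph{maximally incoherent operation} (MIO) if it sends incoherent states to incoherent states~\cite{Aberg}. We write $\psi=\proj{\psi}$, and call a pure state \emph{maximally coherent} if $\Delta(\psi)=I/d$. The robustness of coherence~\cite{Napoli} is
\begin{equation}\label{eq:CR}
C_R(\sigma)=\min\{s\ge0:\ \sigma+s\tau\ \text{is diagonal}\},
\end{equation}
where $\tau$ ranges over all states.

Let $\Omega=\{(p_j,\rho_j)\}_{j=0}^{k-1}$ be an ensemble on a system $A$ of dimension $d\ge2$. A discrimination channel $\cN_{A\to BA'}$ outputs a $k$-dimensional register $B$, which is read in the reference basis to guess $j$, and a residual system $A'\cong A$. Its branches
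\begin{equation}
\cN_j(X)=(\bra{j}_B\otimes I)\,\cN(X)\,(\ket{j}_B\otimes I)
\end{equation}
are completely positive maps whose sum is $\tr_B\circ\,\cN$. The success probability and the residual states are
\begin{equation}
P(\cN)=\sum_jp_j\tr\cN_j(\rho_j),\qquad \sigma_j=\tr_B\cN(\rho_j).
\end{equation}
We denote by $P_{\rm suc}(\Omega)$ the best success probability over all measurements. Some MIO attains it: perform an optimal measurement, write the outcome in $B$, and prepare $A'$ in $\ket0$. If the states are mutually orthogonal, meaning that their supports are orthogonal, then $P_{\rm suc}(\Omega)=1$.

\section{Coherence-distinguishability duality}

The wave-like side of the duality is the following quantity.

\begin{definition}[Post-discrimination coherence~\cite{Liu}]\label{def}
Set $\CM(\Omega)=\log_2(1+\eta)$, where $\eta$ is the maximum of $\sum_jp_jC_R(\sigma_j)$ over all MIO $\cN_{A\to BA'}$ with $P(\cN)=P_{\rm suc}(\Omega)$.
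\end{definition}

The particle-like side is an entropy of the average state $\hat\omega=\sum_jp_j\rho_j$. We write $\bS(\Omega)$ for its von Neumann entropy and $\bS_{\min}(\Omega)=-\log_2\|\hat\omega\|_\infty$ for its min-entropy.

\begin{theorem}[Duality relation]\label{thm:main}
For every $d$-dimensional ensemble $\Omega=\{(p_j,\rho_j)\}_{j=0}^{k-1}$ of mutually orthogonal states, pure or mixed,
\begin{equation}\label{eq:min}
\CM(\Omega)+\bS_{\min}(\Omega)\le\log_2d .
\end{equation}
In particular, if the states are pure and $p_j=1/k$, then
\begin{equation}\label{eq:main}
\CM(\Omega)+\bS(\Omega)\le\log_2d .
\end{equation}
\end{theorem}

Equation~\eqref{eq:main} is the main theorem of Ref.~\cite{Liu}, and Eq.~\eqref{eq:min} for pure states is their extension to general priors. The reason for Eq.~\eqref{eq:main} is that
\begin{equation}\label{eq:idea}
\sigma_j=\cN_j(\psi_j)\le\cN_j(I)
\end{equation}
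and the right-hand side is diagonal. Its trace therefore bounds $1+C_R(\sigma_j)$, and the $k$ traces sum to $d$. The outcomes share a budget of $d$, so the more of them there are, the less coherence each can keep on average. Appendix~\ref{app:main} gives the complete proof.

It is worth comparing this with the argument of Ref.~\cite{Liu}, from which we retain the observation that $\cN(I/d)$ is incoherent. That argument completes the ensemble to a basis, replaces $\cN$ by a channel dephased on $B$, takes the outputs on the $d-k$ added vectors to have a product form, expands $\cN(I/d)$ in these outputs, and estimates a double sum of their weights.\footnote{After dephasing $B$, the state of $A'$ may still depend on the outcome, so the product form needs a small repair. The conclusion is unaffected.} None of these steps is needed here. A second route can be assembled from the appendix of Ref.~\cite{Liu}, by identifying $\CM(\Omega)$ with $C_{\max}(\cN(\hat\omega))$, where $C_{\max}=\log_2(1+C_R)$, and then bounding $C_{\max}(\hat\omega)$. That route relies on the multiplicativity of $1+C_R$, its linearity on classical-quantum states, and its monotonicity. Our proof uses none of the three.

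\section{Boundary cases of duality}

The same count shows when the relation is tight and how errors weaken it. The two results of this section are proved in Appendix~\ref{app:boundary} and are not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:eq}
A mutually orthogonal pure-state ensemble $\Omega=\{(1/k,\psi_j)\}_{j=0}^{k-1}$ attains equality in Eq.~\eqref{eq:main} if and only if there is a positive operator-valued measure (POVM) $\{E_j\}_{j=0}^{k-1}$ such that, for all $j$,
\begin{equation}\label{eq:cond}
\tr(E_j\psi_j)=1,\qquad \Delta(E_j)=(\tr E_j)\,\Delta(\psi_j).
\end{equation}
\end{proposition}

For any $k$ orthogonal maximally coherent states, the condition is met by
\begin{equation}\label{eq:povm}
E_j=\psi_j+\frac1k\Big(I-\sum_i\psi_i\Big),
\end{equation}
since $\Delta(E_j)=I/k$. This recovers the saturating example of Ref.~\cite{Liu}, which consists of Fourier basis states. That paper also gives a necessary condition for equality, $C_{\max}(\hat\omega)+\bS(\Omega)=\log_2d$. Proposition~\ref{prop:eq} shows that it is not sufficient, already for two qutrit states (Appendix~\ref{app:boundary}).

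Next, we allow non-orthogonal states and imperfect discrimination.

\begin{proposition}\label{prop:err}
Let $\Omega=\{(p_j,\rho_j)\}_{j=0}^{k-1}$ be any $d$-dimensional ensemble and $\mu=\max_jp_j\|\rho_j\|_\infty$. Every MIO $\cN_{A\to BA'}$ satisfies
\begin{equation}\label{eq:err}
1+\sum_jp_jC_R(\sigma_j)\le d\,\big[\mu+1-P(\cN)\big].
\end{equation}
For $k$ equiprobable orthogonal maximally coherent states and each $P\in[1/k,1]$, some MIO with $P(\cN)=P$ attains equality.
\end{proposition}

For these states the optimal trade-off is thus a straight line. The average of $1+C_R(\sigma_j)$ falls from $d$ at blind guessing to $d/k$ at perfect discrimination.

\section{Conclusion}

In summary, the coherence-distinguishability duality for orthogonal ensembles follows by applying the discrimination channel to $\rho\le I$ and taking a trace. Incoherence enters only once, to ensure that each $\cN_j(I)$ is a multiple of a free state. The same proof therefore bounds the generalized robustness in any other resource theory, for perfectly discriminating channels with that property. It would be interesting to determine the optimal trade-off for non-orthogonal ensembles, where we make no claim that Eq.~\eqref{eq:err} is tight.

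\begin{thebibliography}{99}
\bibitem{Bohr} N. Bohr, The quantum postulate and the recent development of atomic theory, Nature \textbf{121}, 580 (1928).
\bibitem{Jaeger} G. Jaeger, A. Shimony, and L. Vaidman, Two interferometric complementarities, Phys. Rev. A \textbf{51}, 54 (1995).
\bibitem{Englert} B.-G. Englert, Fringe visibility and which-way information: An inequality, Phys. Rev. Lett. \textbf{77}, 2154 (1996).
\bibitem{Aberg} J. \AA berg, Quantifying superposition, arXiv:quant-ph/0612146.
\bibitem{Baumgratz} T. Baumgratz, M. Cramer, and M. B. Plenio, Quantifying coherence, Phys. Rev. Lett. \textbf{113}, 140401 (2014).
\bibitem{Bera} M. N. Bera, T. Qureshi, M. A. Siddiqui, and A. K. Pati, Duality of quantum coherence and path distinguishability, Phys. Rev. A \textbf{92}, 012118 (2015).
\bibitem{Bagan} E. Bagan, J. A. Bergou, S. S. Cottrell, and M. Hillery, Relations between coherence and path information, Phys. Rev. Lett. \textbf{116}, 160406 (2016).
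\bibitem{Liu} Z. Liu, C. Zhu, H.-L. Yin, and X. Wang, Quantum coherence and distinguishability as complementary resources: A resource-theoretic perspective from wave-particle duality, arXiv:2404.14323.
\bibitem{Nayak} A. Nayak, Optimal lower bounds for quantum automata and random access codes, in \textit{Proc. 40th FOCS} (1999), arXiv:quant-ph/9904093.
\bibitem{Buhrman} H. Buhrman, R. Cleve, S. Massar, and R. de Wolf, Nonlocality and communication complexity, Rev. Mod. Phys. \textbf{82}, 665 (2010), Appendix A of arXiv:0907.3584.
\bibitem{Hayashi} M. Hayashi, D. Markham, M. Murao, M. Owari, and S. Virmani, Bounds on multipartite entangled orthogonal state discrimination using local operations and classical communication, Phys. Rev. Lett. \textbf{96}, 040501 (2006).
\bibitem{Napoli} C. Napoli, T. R. Bromley, M. Cianciaruso, M. Piani, N. Johnston, and G. Adesso, Robustness of coherence: An operational and observable measure of quantum coherence, Phys. Rev. Lett. \textbf{116}, 150502 (2016).
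\bibitem{Piani} M. Piani, M. Cianciaruso, T. R. Bromley, C. Napoli, N. Johnston, and G. Adesso, Robustness of asymmetry and coherence of quantum states, Phys. Rev. A \textbf{93}, 042107 (2016).
\end{thebibliography}

\appendix
\onecolumngrid

\section{Proof of the duality relation}\label{app:main}

If a state $\sigma$ lies below a diagonal matrix $T$, then $T=\sigma+s\tau$ for some state $\tau$, with $s=\tr T-1$. By the definition~\eqref{eq:CR},
\begin{equation}\label{eq:maj}
\sigma\le T,\quad T\ \text{diagonal}\quad\Longrightarrow\quad 1+C_R(\sigma)\le\tr T .
\end{equation}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\cN$ be an MIO with $P(\cN)=P_{\rm suc}(\Omega)=1$, and let $\lambda=\|\hat\omega\|_\infty$. Fix $j$ with $p_j>0$. On input $\rho_j$ the outcome $j$ is certain, so $\sigma_j=\cN_j(\rho_j)$. Applying the positive map $\cN_j$ to $p_j\rho_j\le\hat\omega\le\lambda I$ gives
\begin{equation}
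p_j\sigma_j\le\lambda\,\cN_j(I).
\end{equation}
The right-hand side is diagonal because $\cN(I/d)$ is incoherent. Hence Eq.~\eqref{eq:maj} yields
\begin{equation}\label{eq:sum}
\sum_jp_j\big[1+C_R(\sigma_j)\big]\le\lambda\sum_j\tr\cN_j(I)=\lambda\tr\cN(I)=\lambda d .
\end{equation}
Maximizing over $\cN$ and taking logarithms proves Eq.~\eqref{eq:min}. For $k$ equiprobable orthogonal pure states, $\bS(\Omega)=\bS_{\min}(\Omega)=\log_2k$, which gives Eq.~\eqref{eq:main}.
\end{proofof}

\noindent\textbf{Remark.} For pure states with positive priors, Ref.~\cite{Liu} passes through the sharper estimate $\eta\le p_{\max}(d-k)$, where $p_{\max}=\max_jp_j$. This is immediate too: Eqs.~\eqref{eq:idea} and~\eqref{eq:maj} give $\sum_jC_R(\sigma_j)\le\sum_j[\tr\cN_j(I)-1]=d-k$.

\section{Boundary cases of duality}\label{app:boundary}

We use two further facts about robustness. First, every state $\sigma$ has an optimal witness~\cite{Napoli,Piani}: there is an operator $W\ge0$ with $\Delta(W)=I$ and $\tr(W\sigma)=1+C_R(\sigma)$. (In the notation of Ref.~\cite{Napoli}, $W=I-W^\star$.) Second, by Eq.~\eqref{eq:CR}, $\sigma\le[1+C_R(\sigma)]\,\delta$ for some incoherent state $\delta$. Any maximally coherent state $\Phi$ has $\tr(\Phi\delta)=1/d$, so
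\begin{equation}\label{eq:low}
1+C_R(\sigma)\ge d\,\tr(\Phi\sigma).
\end{equation}

\begin{proofof}{Proposition~\ref{prop:eq}}
Suppose that equality holds in Eq.~\eqref{eq:main}, and let $\cN$ attain the maximum in Definition~\ref{def}. The operators $E_j=\cN_j^\dagger(I)$ form a POVM with $\tr(E_j\psi_j)=1$. The inequalities summed in Eq.~\eqref{eq:sum} must all be equalities, so $1+C_R(\sigma_j)=\tr\cN_j(I)=\tr E_j$. Let $W_j$ be an optimal witness for $\sigma_j$ and put $F_j=\cN_j^\dagger(W_j)\ge0$. For each reference vector $\ket m$, the operator $\cN_j(\proj m)$ is diagonal, and therefore
\begin{equation}
\bra mF_j\ket m=\tr\big[W_j\,\cN_j(\proj m)\big]=\tr\cN_j(\proj m)=\bra mE_j\ket m .
\end{equation}
Thus $\Delta(F_j)=\Delta(E_j)$. It follows that
\begin{equation}
\bra{\psi_j}F_j\ket{\psi_j}=\tr(W_j\sigma_j)=\tr E_j=\tr F_j .
\end{equation}
Since $F_j\ge0$, this forces $F_j=(\tr E_j)\,\psi_j$. Taking diagonal parts gives Eq.~\eqref{eq:cond}.

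Conversely, let $\{E_j\}$ satisfy Eq.~\eqref{eq:cond}. We adapt the channel that Ref.~\cite{Liu} builds for Fourier states. Put $a_j=\tr E_j$, so that $\sum_ja_j=d$, and $G_j=(a_j/d)\,\psi_j$. From $0\le E_j\le I$ and $\tr(E_j\psi_j)=1$ we get $E_j\ket{\psi_j}=\ket{\psi_j}$, hence $E_j\ge\psi_j\ge G_j$. For any maximally coherent states $\Phi_j$,
\begin{equation}\label{eq:channel}
\cN(X)=\sum_j\proj j\otimes\Big[\tr(G_jX)\,\Phi_j+\tr\big[(E_j-G_j)X\big]\,\frac{I-\Phi_j}{d-1}\Big]
\end{equation}
is therefore a measure-and-prepare channel. By Eq.~\eqref{eq:cond}, $\Delta(G_j)=\Delta(E_j)/d$. For $X=\proj m$ the bracket thus equals $\bra mE_j\ket m\,I/d$, so $\cN$ is an MIO. On input $\psi_j$ the outcome $j$ is certain and $\tr(\Phi_j\sigma_j)=a_j/d$. Equation~\eqref{eq:low} now gives $1+\eta\ge\sum_ja_j/k=d/k$, which matches Theorem~\ref{thm:main}.
\end{proofof}

\noindent\textbf{Example.} Let $d=3$, and take $\ket{\psi_0}=(\ket0+\ket1+\ket2)/\sqrt3$ and $\ket{\psi_1}=(\ket0-\ket1)/\sqrt2$ with equal priors. Equation~\eqref{eq:maj} with $T=I/2$ and Eq.~\eqref{eq:low} with $\Phi=\psi_0$ show that $1+C_R(\hat\omega)=3/2$. Hence $C_{\max}(\hat\omega)+\bS(\Omega)=\log_23$. However, Eq.~\eqref{eq:cond} would give $I=a_0\Delta(\psi_0)+a_1\Delta(\psi_1)$ with $a_j=\tr E_j\ge1$. The last diagonal entry forces $a_0=3$, and then $a_1=0$, a contradiction. So Eq.~\eqref{eq:main} is strict for this ensemble.

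\begin{proofof}{Proposition~\ref{prop:err}}
The operator $\sigma_j-\cN_j(\rho_j)$ is positive with trace $\epsilon_j=1-\tr\cN_j(\rho_j)$, so it lies below $\epsilon_jI$. Together with $p_j\rho_j\le\mu I$, this gives
\begin{equation}
p_j\sigma_j\le\mu\,\cN_j(I)+p_j\epsilon_jI .
\end{equation}
The right-hand side is diagonal. Applying Eq.~\eqref{eq:maj} and summing over $j$, with $\sum_jp_j\epsilon_j=1-P(\cN)$, proves Eq.~\eqref{eq:err}.

Now let the states $\psi_j$ be equiprobable, orthogonal, and maximally coherent, so that $\mu=1/k$. Let $\cN$ be the channel~\eqref{eq:channel} with the POVM~\eqref{eq:povm} and $\Phi_j=\psi_j$. Here $a_j=d/k$. For $t\in[0,1]$, the channel $X\mapsto(1-t)\,\cN(X)+t\,\proj0_B\otimes X$ is an MIO. Its success probability $P=1-t+t/k$ ranges over $[1/k,1]$, and its residual states satisfy
\begin{equation}
\tr(\psi_j\sigma_j)=\frac{1-t}{k}+t=\frac1k+1-P .
\end{equation}
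By Eq.~\eqref{eq:low}, it attains equality in Eq.~\eqref{eq:err}.
\end{proofof}

\end{document}
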